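\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym,array,fullpage}

\newcommand{\var}{\operatorname{var}}
\newcommand{\model}{\mathcal{M}}
\newcommand{\red}{\mathcal{R}}
\newcommand{\partf}{\mathrm{Z}}
\newcommand{\mstar}{{\mu^*}}
\newcommand{\mhat}{\hat{\mu}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newenvironment{proof}[1][Proof]
{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}
{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{A Short Proof of the Log-loss Asymptotics of\\
Prequential Maximum Likelihood Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gr\"unwald and de Rooij proved that the prequential maximum likelihood code for a one-parameter exponential family has redundancy $\frac12 c\ln n+O(1)$ on i.i.d.\ data, where $c$ is the true variance of the sufficient statistic divided by its variance under the best element of the family. We give a short, elementary proof under the same hypotheses. It treats overestimates and underestimates of the mean separately, and needs just one pointwise inequality and one bound on the positive part of a random walk. The proof also shows that the $O(1)$ term converges, and that for the usual families any moment of order above two can replace the fourth moment.
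\end{abstract}

\section{Introduction}\label{sec:intro}
A natural way to compress a sequence with a parametric model $\model$ is to encode each outcome with the element of $\model$ that best fits the earlier outcomes. This is the \emph{prequential maximum likelihood (ML) code}, or \emph{plug-in code}, of Rissanen \cite{Rissanen84} and Dawid \cite{Dawid84}. Its \emph{redundancy} is the expected amount by which its length exceeds that of the best fixed code in $\model$. For a one-parameter model that contains the source $P$, the familiar answer is $\frac12\ln n+O(1)$. Gr\"unwald and de Rooij \cite{GR05} discovered that for exponential families that do not contain $P$, the factor $\frac12$ is multiplied by a ratio of variances.

A quadratic approximation makes their formula easy to guess. The work lies in controlling the error, because the estimator can come close to an end of the parameter space, where the loss is unbounded. In this paper we give a simpler way to do so.

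\paragraph{Relevance}
The new proof has three advantages.
\begin{description}
\item[1. Simplicity] One inequality covers small deviations of the estimator, deviations towards an infinite end of the parameter space, and deviations towards a finite end. Its expectation is bounded by a single lemma, which we prove by a short induction. No tail probabilities, truncation or combinatorics are used.
\item[2. A sharper conclusion] The redundancy is $\frac12c\ln n+K+O(n^{-1/2})$ for a constant $K$.
\item[3. Weaker hypotheses] The argument really uses the growth of the Kullback-Leibler (KL) divergence, rather than that of its fourth derivative, and it does not need four moments.
\end{description}

\paragraph{Contents}
Section~\ref{sec:informal} explains the idea and its relation to earlier work. Section~\ref{sec:formal} states the theorem, and Section~\ref{sec:variation} states a variation with weaker hypotheses. The complete proof of the theorem is in Sections~\ref{sec:proof} and~\ref{sec:block}. Section~\ref{sec:proofb} derives the variation, and Section~\ref{sec:conclusion} concludes.

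\section{Main Result, Informally}\label{sec:informal}
Let $\model=\{M_\mu\}$ be an exponential family, indexed by the mean of its sufficient statistic $X$, and let $\mstar=E_P[X]$. After $n$ outcomes the prequential code $U$ predicts with $M_{\mhat_n}$, where $\mhat_n$ is a weighted average of the observed values of $X$ and one fictitious value. The theorem of \cite{GR05} says that its redundancy is
\begin{equation}\label{eq:informal}
\red_U(n)=\frac c2\ln n+O(1),\qquad c:=\frac{\var_P X}{\var_{M_\mstar}X}.
\end{equation}
Indeed, the next outcome costs an expected $D(M_\mstar\|M_{\mhat_n})$ extra nats. Near $\mstar$ this divergence is about $(\mhat_n-\mstar)^2/(2\var_{M_\mstar}X)$, which has mean about $c/(2n)$.

To justify the approximation, we would like to bound its error by powers of $|\mhat_n-\mstar|$ and take expectations. Near a finite end of the parameter space this calls for a high power, and $P$ may lack the corresponding moment. The obstacle disappears if we look at \emph{one side of $\mstar$ at a time}. Given a finite variance, the moments of the upward deviation of $\mhat_n$ are controlled by the upper tail of $X$ alone, and likewise for the downward deviation. In the direction of a finite end $X$ is bounded, so moments of every order are available exactly where we need them.

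\begin{example}\rm
For the exponential distributions, $D(M_\mstar\|M_\mu)=\mstar/\mu-1+\ln(\mu/\mstar)$. After a run of very small outcomes, $\mhat_n$ is of order $1/n$ and the divergence is of order $n$. On the event $\mhat_n<\mstar/2$ it is therefore at most a constant times $n(\mstar-\mhat_n)^5$. If $P$ has only four moments, then $E_P|\mhat_n-\mstar|^5$ is infinite. But $X\ge0$, and so the fifth moment of the \emph{downward} deviation is $O(n^{-5/2})$, by Lemma~\ref{lem:walk} below. The event thus contributes $O(n^{-3/2})$, which is summable.
\end{example}

\paragraph{Related Work}
The closest argument is the original one \cite[Sections 7 and 8]{GR05}. From it we keep the expression of the redundancy as a sum of expected divergences, and the quadratic main term. We also keep the observation that the fictitious outcome holds the estimator at a distance of order at least $1/n$ from a finite end, so that a high enough moment outweighs the loss there. What we replace is the analysis of the remainder, namely Lemma~11 of \cite{GR05} and the Theorems~6--8 on which it rests. Figure~\ref{fig:compare} lists the differences.

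\begin{figure}[t]
\centering\small
\setlength{\extrarowheight}{3pt}
\begin{tabular}{l|p{7.2cm}|p{4.4cm}}
 & Proof in \cite{GR05} & This proof\\ \hline
Near $\mstar$ & Signed cubic term and quartic remainder, estimated separately & First term of (\ref{eq:key})\\
Infinite end & Tail bound, partition into infinitely many intervals, double series & (\ref{eq:key}) with $p=k$\\
Finite end & A second, truncated sample with its own mean and estimator; tail bound & (\ref{eq:key}) with $p=2m+3$\\
Moments & Count of the terms of a multinomial expansion; a further expansion for the fictitious outcome & One recursion (Lemma~\ref{lem:walk})\\ \hline
\end{tabular}
\caption{\label{fig:compare}How the two proofs control the error of the quadratic approximation.}
\end{figure}

The later work known to us either quotes the theorem or changes its hypotheses. Gr\"unwald and Kot{\l}owski \cite{GK10} use it to analyze a modified code that restores the factor $\frac12$; see \cite{KGR10} for individual sequences. Hao and Gr\"unwald \cite{HG24} extend the techniques to several parameters. They assume a different condition (their Condition~3), designed to make the local quadratic behavior dominate, and omit the details of its verification for the standard one-parameter families. For $P\in\model$, Le Priol et al.\ \cite{LKSL21} give the expected divergence with error $O(n^{-3/2})$, starting from a local expansion with cubic remainder. We use the same standard expansion near $\mstar$.

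We do not claim Lemma~\ref{lem:walk} as new. It is a one-sided bound of Rosenthal type \cite{Rosenthal70}, which can also be obtained by integrating the Fuk-Nagaev tail inequalities \cite{Nagaev79}. Our proof of it applies to positive parts a classical method for absolute moments, in which a power of the sum is expanded one increment at a time; see \cite{DFJ68} and \cite[Lemma~1]{Pinelis12}. Our contribution is the reduction of the whole remainder analysis to this one bound.

\section{Main Result, Formally}\label{sec:formal}
The setting and the hypotheses in this section are those of \cite{GR05}.

\paragraph{Notational Conventions}
Codelengths are in nats. We write $z^n$ for $(z_1,\dots,z_n)$, $a_+$ for $\max\{a,0\}$ and $a_+^p$ for $(a_+)^p$. The letter $C$ denotes a finite constant whose value may change from one occurrence to the next. It may depend on the model, the source, the code and any fixed exponents, but never on $n$ or the data.

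\paragraph{Exponential Families}
Fix a real function $X$ and a nonnegative function $h$ on the outcome space. Put $\partf(\eta):=\int e^{-\eta X(z)}h(z)\,dz$, with a sum in the discrete case.

\begin{definition}[Exponential family]
Suppose that $\Theta_\eta:=\{\eta:\partf(\eta)<\infty\}$ is an open interval and that the densities $e^{-\eta X(z)}h(z)/\partf(\eta)$, $\eta\in\Theta_\eta$, define distinct distributions. These distributions form a \emph{regular one-parameter exponential family} with \emph{sufficient statistic} $X$.
\end{definition}
We use one textbook fact \cite[Chapter~8]{BN78}: $\ln\partf$ is infinitely differentiable, its first derivative is minus the mean of $X$, and its second derivative is the variance of $X$, which is positive. Hence the means fill an open interval $\Theta_\mu$. We write $M_\mu$ for the element with mean $\mu$. Its natural parameter $\eta(\mu)$ is smooth, with $\eta'(\mu)=-1/\var_{M_\mu}X$.

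\begin{definition}[Prequential ML code]
Fix $x_0\in\Theta_\mu$ and $n_0>0$. The \emph{prequential ML code} $U$ has lengths
\[
L_U(z^n):=\sum_{i=0}^{n-1}-\ln M_{\mhat_i}(z_{i+1}),
\qquad\text{where}\quad
\mhat_i:=\frac{n_0x_0+\sum_{j=1}^iX(z_j)}{i+n_0}.
\]
For $Z_1,Z_2,\dots$ i.i.d.\ $\sim P$, its \emph{relative redundancy} is
\[
\red_U(n):=E_P[L_U(Z^n)]-\inf_{\mu\in\Theta_\mu}E_P[-\ln M_\mu(Z^n)].
\]
\end{definition}
The terms $-\ln h(Z_i)$ occur in both codelengths and are cancelled before expectations are taken. The definition presupposes that $\mhat_i$ always lies in $\Theta_\mu$. In particular, $\sup\Theta_\mu=\infty$ if $X$ is unbounded from above. If instead $X\le g$, then every point of the open interval $\Theta_\mu$, including $x_0$, is smaller than $g$.

\begin{theorem}[Main result; Gr\"unwald and de Rooij]\label{thm:main}
Let $U$ be the prequential ML code for a regular one-parameter exponential family with sufficient statistic $X$. Suppose that the data are i.i.d.\ $\sim P$, that $\mstar:=E_P[X]$ lies in $\Theta_\mu$, and that Condition~\ref{cond:main} holds. Then
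\[
\red_U(n)=\frac{\var_PX}{\var_{M_\mstar}X}\cdot\frac12\ln n+O(1).
\]
\end{theorem}
To state the condition, abbreviate $D(\mu):=D(M_\mstar\|M_\mu)$. Replacing $X$, $\eta$, $\mu$ and $x_0$ by their negatives changes neither the family nor the code. We call this \emph{reflection}.

\begin{condition}\label{cond:main}
Both before and after reflection, the following holds as $\mu\uparrow\sup\Theta_\mu$.
\begin{itemize}
\item If $X$ has no upper bound, then $E_P|X|^k<\infty$ and $D^{(4)}(\mu)=O(\mu^{k-6})$ for some even $k\ge4$.
\item If $X$ has upper bound $g$, then $D^{(4)}(\mu)=O((g-\mu)^{-m})$ for some $m\ge0$.
\end{itemize}
\end{condition}
In \cite{GR05} the second requirement is phrased as being polynomial in $1/(g-\mu)$. That implies the bound above, which is also the form used in the proof there.

\paragraph{Brief Proof Sketch}
Let $W_n=\sqrt{n+n_0}\,(\mhat_n-\mstar)$. When $W_n\ge0$, the error of the quadratic approximation is at most $C(n+n_0)^{-3/2}(W_n^3+W_n^p)$, for some $p$ such that the upper tail of $X$ has a $p$th moment. Lemma~\ref{lem:walk} says that $(W_n)_+^3$ and $(W_n)_+^p$ have bounded expectations. Reflection takes care of $W_n\le0$, so the expected errors are summable.

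\section{A Variation of the Condition}\label{sec:variation}
The proof uses the bounds on $D^{(4)}$ only to obtain bounds on $D$. We may as well assume the latter.

\begin{condition}\label{cond:weak}
Both before and after reflection, the following holds as $\mu\uparrow\sup\Theta_\mu$.
\begin{itemize}
\item If $X$ has no upper bound, then $E_P[X_+^k]<\infty$ and $D(\mu)=O(\mu^k)$ for some real $k>2$.
\item If $X$ has upper bound $g$, then $D(\mu)=O((g-\mu)^{-m})$ for some $m\ge0$.
\end{itemize}
\end{condition}

\begin{theorem}\label{thm:weak}
In Theorem~\ref{thm:main}, assume Condition~\ref{cond:weak} in place of Condition~\ref{cond:main}. Let $q\in(2,3]$ be the minimum of $3$ and the exponents $k$ that occur in it, and let $c$ be as in (\ref{eq:informal}). Then, for some constant $K$,
\[
\red_U(n)=\frac c2\ln n+K+O(n^{1-q/2}).
\]
\end{theorem}
For the Poisson, geometric and exponential families, and the normal families with fixed mean or fixed variance, $D(\mu)$ is $O(\mu^2)$ at an infinite end and $O(1/|g-\mu|)$ at a finite end $g$. For these families it therefore suffices that $E_P|X|^k<\infty$ for some $k>2$.

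\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\paragraph{Preliminaries}
Write $X_i:=X(Z_i)$, $v:=\var_{M_\mstar}X$ and $\sigma^2:=\var_PX$. By Condition~\ref{cond:main}, $\sigma^2$ is finite. The form of the densities gives
\[
D(\mu)=(\eta(\mu)-\eta(\mstar))\,\mstar+\ln\frac{\partf(\eta(\mu))}{\partf(\eta(\mstar))},
\qquad
D'(\mu)=\eta'(\mu)(\mstar-\mu)=\frac{\mu-\mstar}{\var_{M_\mu}X}.
\]
Thus $D$ is smooth and nonnegative, $D(\mstar)=D'(\mstar)=0$ and $D''(\mstar)=1/v$. Moreover,
\[
\ln\frac{M_\mstar(z)}{M_\mu(z)}=D(\mu)+(\eta(\mu)-\eta(\mstar))(X(z)-\mstar).
\]
The last term has mean zero under $P$, so the infimum in $\red_U(n)$ is attained at $\mstar$. It also has mean zero for $\mu=\mhat_i$ and $z=Z_{i+1}$, because these are independent.\footnote{The term is integrable. Outside a neighborhood of $\mstar$ we have $|\eta'|\le C|D'|$, and $D$ is monotone on each side of $\mstar$, so $|\eta|\le C(1+D)$. The estimate (\ref{eq:goal}), whose proof does not use (\ref{eq:sum}), shows that $E_P[D(\mhat_i)]<\infty$.} Hence
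\begin{equation}\label{eq:sum}
\red_U(n)=\sum_{i=0}^{n-1}E_P[D(\mhat_i)].
\end{equation}

\begin{proof}[Proof (of Theorem~\ref{thm:main})]
For $n\ge0$ put $t:=n+n_0$ and
\[
S_n:=n_0(x_0-\mstar)+\sum_{i=1}^n(X_i-\mstar),\qquad
\delta_n:=\mhat_n-\mstar=\frac{S_n}{t},\qquad
r_n:=D(\mhat_n)-\frac{\delta_n^2}{2v}.
\]
We will show that
\begin{equation}\label{eq:goal}
E_P|r_n|\le Ct^{-3/2}.
\end{equation}
Since $E_P[\delta_n^2]=(S_0^2+n\sigma^2)/t^2=\sigma^2/t+O(t^{-2})$, this gives $E_P[D(\mhat_n)]=\sigma^2/(2vt)+O(t^{-3/2})$. Summing as in (\ref{eq:sum}) then yields the theorem, in the sharper form
\[
\red_U(n)=\frac{\sigma^2}{2v}\ln n+K+O(n^{-1/2}).
\]

By reflection, it is enough to bound the contribution of the event $\delta_n\ge0$ to (\ref{eq:goal}). We claim that there is a $p\ge3$ with $E_P[(X-\mstar)_+^p]<\infty$ such that
\begin{equation}\label{eq:key}
|r_n|\le C\left(\delta_n^3+t^{(p-3)/2}\,\delta_n^p\right)\qquad\text{whenever }\delta_n\ge0.
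\end{equation}
Fix $\varepsilon>0$ with $\mstar+\varepsilon\in\Theta_\mu$. If $\delta_n\le\varepsilon$, Taylor's theorem gives $|r_n|\le C\delta_n^3$. If $\delta_n>\varepsilon$, then $\delta_n^2\le\delta_n^3/\varepsilon$, so we only have to bound $D(\mhat_n)$.
\begin{itemize}
\item Suppose $X$ has no upper bound. Then $D^{(4)}(\mu)=O(\mu^{k-4})$ with $k-4\ge0$, and four integrations give $D(\mu)=O(\mu^k)$. So $D(\mhat_n)\le C\delta_n^k$. Since $t\ge n_0$, we can take $p=k$.
\item Suppose $X\le g$. Four integrations over $[\mstar,\mu]$, whose length is less than $g-\mstar$, give $D(\mu)\le C(g-\mu)^{-m}$ for $\mu\ge\mstar$. Since $g-\mhat_n\ge n_0(g-x_0)/t$, we obtain
\[
D(\mhat_n)\le Ct^m\le Ct^m(\delta_n/\varepsilon)^{2m+3}.
\]
As $(X-\mstar)_+$ is bounded, we can take $p=2m+3$.\footnote{If the bound $X\le g$ in the condition is read as holding only $P$-almost surely, it may also happen that $g<\sup\Theta_\mu$. Then $\mhat_n\le\max\{g,x_0\}\in\Theta_\mu$ almost surely, and the display holds with $m=0$.}
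\end{itemize}
This proves (\ref{eq:key}). Lemma~\ref{lem:walk}, applied to $Y=X-\mstar$, gives $E_P[(\delta_n)_+^3]\le Ct^{-3/2}$ and $E_P[(\delta_n)_+^p]\le Ct^{-p/2}$. Each term of (\ref{eq:key}) therefore contributes at most $Ct^{-3/2}$ to the expectation, and (\ref{eq:goal}) follows.
\end{proof}

\section{Building block of the proof}\label{sec:block}
The following lemma asks nothing of the lower tail beyond a finite variance.

\begin{lemma}\label{lem:walk}
Let $Y,Y_1,Y_2,\dots$ be i.i.d.\ with mean zero and finite variance $\sigma^2$, and let $S_n=S_0+Y_1+\dots+Y_n$, where $S_0$ is a constant. If $p>0$ and $E[Y_+^p]<\infty$, then
\[
E[(S_n)_+^p]\le C(n+1)^{p/2}\qquad\text{for all }n\ge0.
\]
\end{lemma}
\begin{proof}
Put $a_p(n):=E[(S_n)_+^p]$. This is finite because $(S_n)_+\le|S_0|+\sum_{i\le n}(Y_i)_+$. For $p\le2$, Jensen's inequality gives $a_p(n)\le(S_0^2+n\sigma^2)^{p/2}$, as required.

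Now let $p>2$, and assume inductively that the lemma holds for $p-2$. The function $u\mapsto u_+^p$ has continuous second derivative $p(p-1)u_+^{p-2}$. For $u$ between $s$ and $s+y$ we have $u_+\le s_++y_+$, so this derivative is at most $C(s_+^{p-2}+y_+^{p-2})$. Since $y^2y_+^{p-2}=y_+^p$, Taylor's theorem gives, for all real $s$ and $y$,
\[
(s+y)_+^p\le s_+^p+p\,s_+^{p-1}y+C\left(y^2s_+^{p-2}+y_+^p\right).
\]
Substitute $s=S_i$ and $y=Y_{i+1}$ and take expectations. By independence the linear term vanishes, and
\[
a_p(i+1)-a_p(i)\le C\left(\sigma^2a_{p-2}(i)+E[Y_+^p]\right)\le C(i+1)^{p/2-1}.
\]
Summing over $i=0,\dots,n-1$ gives $a_p(n)\le a_p(0)+Cn^{p/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:weak}}\label{sec:proofb}
Under Condition~\ref{cond:weak} both tails of $X$ have a moment of order above two, so $\sigma^2<\infty$. We repeat Section~\ref{sec:proof} with $q$ in place of $3$. For $0\le\delta_n\le\varepsilon$ we have $|r_n|\le C\delta_n^3\le C\delta_n^q$. For $\delta_n>\varepsilon$ we have $\delta_n^2\le C\delta_n^q$, and the bounds on $D$ that we obtained by integration now hold by assumption. Hence
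\[
|r_n|\le C\left(\delta_n^q+t^{(p-q)/2}\,\delta_n^p\right)\qquad\text{whenever }\delta_n\ge0,
\]
with $p=k$ if $X$ has no upper bound and $p=2m+q$ otherwise. Lemma~\ref{lem:walk} and reflection give $E_P|r_n|\le Ct^{-q/2}$. So $E_P[D(\mhat_n)]=c/(2t)+O(t^{-q/2})$. As $q>2$, the errors form an absolutely convergent series whose tail is $O(n^{1-q/2})$, and (\ref{eq:sum}) gives the result.\hfill$\Box$

\section{Conclusion and Future Work}\label{sec:conclusion}
The theorem of Gr\"unwald and de Rooij follows from the pointwise inequality (\ref{eq:key}) and a moment bound for the positive part of a random walk. The two clauses of their condition serve the same purpose: on each side of $\mstar$, they bound the loss by a power of the deviation for which $X$ has a moment \emph{on that side}.

The proof relies on the parameter space having just two ends. It would be interesting to find an equally short argument for families with several parameters, where the estimator can approach a curved boundary in infinitely many directions.

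\end{document}
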